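\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\ES}{\mathsf{ES4}}
\newcommand{\IS}{\mathsf{IS4}}
\newcommand{\FMP}{\mathrm{FMP}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\ATR}{\mathsf{ATR}_0}
\newcommand{\PCA}{\Pi^1_1\text{-}\mathsf{CA}_0}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dS}{\langle S\rangle}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Remove}{\mathsf{Remove}}
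\newcommand{\Enforce}{\mathsf{Enforce}}
\newcommand{\Guess}{\mathsf{Guess}}

\title{A global finite model property beyond $\Pi^1_1$-comprehension\\
(nested S4 with expanding domains)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ES_n$ be the classical modal logic of $n$ nested preorders and one arbitrary relation that is forward and backward confluent with each of them. We show that global consequence in $\ES_n$ is decidable and has the finite model property. The statement that this finite model property holds for all $n$ is equivalent, over $\ACA$, to a finite form of Friedman's extension of Kruskal's theorem. Hence it is not provable in $\PCA$. The case $n=2$ is already unprovable in $\ATR$. When $n$ is part of the input, the decision problem is complete, under elementary reductions, for the time class defined by the length function of Friedman's theorem.
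\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we exhibit a family of modal logics, given by standard axioms, whose global finite model property is true but cannot be proved in $\PCA$, the strongest of the five usual systems of reverse mathematics.

Our starting point is the proof by Girlando, Kuznets, Marin and Stra\ss burger~\cite{GKMS} that the intuitionistic modal logic $\IS$ is decidable and has the finite model property. Their algorithm divides a model into layers and uses two confluence conditions to lift a whole layer along the intuitionistic order. Its termination proof appeals to Kruskal's tree theorem, as does that of Piazza's procedure for $\mathsf{IK4}$~\cite{Piazza}. Can a question about propositional modal logic really require a combinatorial principle of this strength?

We show that it can. We keep the two confluence conditions, but replace the intuitionistic order by an arbitrary relation $S$, allow arbitrary valuations, and allow a chain $R_1\supseteq\dots\supseteq R_n$ of modal preorders. We call the resulting logic $\ES_n$. Let $\FMP_n$ be the statement that every failure of global consequence in $\ES_n$ is witnessed by a finite model. On the combinatorial side, let $\Gap_k$ be the finite form of Friedman's theorem on trees with $k$ labels and the gap condition, and let $L(k,c)$ be its length function. Section~\ref{sec:prelim} gives the precise definitions.

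\begin{theorem}\label{thm:A}
$\FMP_n$ holds for every $n$, and global consequence in $\ES_n$ is decidable.
\end{theorem}

\begin{theorem}\label{thm:B}
$\ACA$ proves $\forall n\,\FMP_n\leftrightarrow\forall k\,\Gap_k$. Consequently, $\PCA$ does not prove $\forall n\,\FMP_n$. Moreover, $\ATR$ does not prove $\FMP_2$.
\end{theorem}

\begin{theorem}\label{thm:C}
Global consequence in $\ES_n$, with $n$ part of the input, is complete under elementary reductions for the class of problems decidable in time $L(f(m),f(m))$, where $m$ is the length of the input and $f$ ranges over the elementary functions.
\end{theorem}

The lower bounds use global assumptions, valuations that are not persistent, a relation $S$ that is not transitive, and at least two preorders. They do not apply to $\IS$ itself.

\bigskip
\textbf{Related work.}
The confluence conditions are those of products with expanding domains~\cite{KZ}. Gabelaia, Kurucz, Wolter and Zakharyaschev~\cite{GKWZ} used Kruskal's theorem to decide many such products. Recent applications of the theorem to completeness and to finite models include~\cite{CFJS,Jiewertz}. The lower bounds of~\cite{GKWZ} come from lossy channel systems, which lie at level $\omega^\omega$ of the fast-growing hierarchy~\cite{CS,Schmitz}. Level $\varepsilon_0$, which corresponds to Peano arithmetic, is reached by priority channel systems, through a gap condition on words~\cite{HSS}, and by a temporal logic with ordered data~\cite{DT}. Friedman's theorem is much stronger: it is the principle through which the graph minor theorem was shown to be unprovable in $\PCA$~\cite{FRS}. Pathological logics can be obtained by coding computations into their \emph{axioms}~\cite{CZ}. In contrast, the axioms of $\ES_n$ only express reflexivity, transitivity, inclusion and confluence.

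Our algorithm follows the backward method for well-structured systems~\cite{ACJT}, as does~\cite{Piazza}. Our finite models are built with a version of the loops of~\cite{GKMS}. The lower bound uses the simulation of counter machines on a budget~\cite{Mayr,Schnoebelen}.

\bigskip
\textbf{Organisation.}
Section~\ref{sec:prelim} introduces the logics and Friedman's theorem. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:models} builds the finite models. Section~\ref{sec:machines} expresses a class of machines in the logic, and Section~\ref{sec:bad} makes such a machine follow a bad sequence of trees. Theorems~\ref{thm:B} and~\ref{thm:C} are derived in Sections~\ref{sec:unprov} and~\ref{sec:complexity}.

\section{Preliminaries}\label{sec:prelim}

\subsection{What is \texorpdfstring{$\ES_n$}{ES4n}?}

Let $n\ge1$. Formulas are built from atoms with the classical connectives and the boxes $[S],\Box_1,\dots,\Box_n$. The dual diamonds are $\dS,\Diamond_1,\dots,\Diamond_n$.

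\begin{definition}[Frame]
An \defn{$n$-frame} is a nonempty set $W$ with a binary relation $S$ and preorders $R_1\supseteq\dots\supseteq R_n$ such that, for every $i$:
\begin{enumerate}[leftmargin=3em,noitemsep]
\item[($\mathsf{fc}$)] if $xR_iy$ and $xSz$, then $zR_iu$ and $ySu$ for some $u$;
\item[($\mathsf{bc}$)] if $xR_iy$ and $ySz$, then $xSu$ and $uR_iz$ for some $u$.
\end{enumerate}
A \defn{model} is an $n$-frame with an arbitrary valuation. Truth is defined classically.
\end{definition}

If $n=1$ and $S$ is a preorder, these are the birelational frames of $\IS$. By Sahlqvist's theorem, the logic $\ES_n$ of all $n$-frames is axiomatised by $\mathsf K$ for $[S]$, $\mathsf{S4}$ for each $\Box_i$, and
\[
\Box_ip\to\Box_{i+1}p,\qquad
\Diamond_i[S]p\to[S]\Diamond_ip,\qquad
\Diamond_i\dS p\to\dS\Diamond_ip .
\]

\begin{definition}[Problem]
An \defn{$n$-problem} is a pair $(\Gamma,F)$ of a finite set of formulas and a formula. A \defn{model of the problem} is a model in which $\Gamma$ is true at all worlds and $F$ is true at some world. We write $\FMP_n$ for the statement that every $n$-problem with a model has a finite model.
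\end{definition}

Thus $(\Gamma,F)$ has no model iff $\neg F$ is a global consequence of $\Gamma$. Equivalently, $\FMP_n$ is the ordinary finite model property of $\ES_n$ with the universal modality~\cite{GP}. In second-order arithmetic, a model is understood to be countable and to come with the truth values of the subformulas of the problem. As the frame conditions are first-order, G\"odel's completeness theorem makes $\FMP_n$ equivalent to a $\Pi^0_2$ sentence.

Trees are finite and rooted, unless stated otherwise, and $|t|$ is the number of nodes of $t$. In a \defn{priority tree}, each edge has a priority in $\{1,\dots,n\}$. We write $x\preceq_iy$ if $y$ is $x$ or a descendant of $x$, and all edges between them have priority at least $i$. A map $f$ from a priority tree to a set with preorders $R_1\supseteq\dots\supseteq R_n$ \defn{preserves edges} if $f(x)R_if(y)$ for every edge of priority $i$ from $x$ to $y$. In that case $x\preceq_iy$ implies $f(x)R_if(y)$. The next lemma is familiar from intuitionistic modal logic~\cite{ASimpson}.

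\begin{lemma}[Lifting]\label{lem:lift}
Let $f$ be an edge-preserving map from a priority tree to an $n$-frame, and let $f(x)Sw$. Then there is an edge-preserving map $g$ with $g(x)=w$ and $f(y)Sg(y)$ for all $y$.
\end{lemma}

\begin{proof}
Define $g$ in order of distance from $x$. Use ($\mathsf{fc}$) to pass from a parent to a child, and ($\mathsf{bc}$) to pass from a child to its parent.
\end{proof}

\subsection{Trees with the gap condition}

A \defn{$k$-labelled tree} is a tree whose nodes $x$ have labels $l(x)\in\{1,\dots,k\}$. A \defn{gap embedding} is an injective map $f$ between such trees that preserves labels and least common ancestors, and satisfies the following: if $y$ is a child of $x$, then every node strictly between $f(x)$ and $f(y)$ has label at least $l(y)$.

A sequence $T_0,T_1,\dots$ in a quasi-order is \defn{bad} if there are no $i<j$ with $T_i\le T_j$. For $k$-labelled trees, the quasi-order is the existence of a gap embedding. We use the following results of Friedman, presented in~\cite{SSimpson}.

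\begin{theorem}[Friedman]\label{thm:friedman}\leavevmode
\begin{enumerate}[(i),noitemsep]
\item For every $k$, every bad sequence of $k$-labelled trees is finite.
\item $\PCA$ does not prove: for all $k$ and $c$, there is a bound on the lengths of bad sequences of $k$-labelled trees with $|T_i|\le c(i+1)$.
\item $\ATR$ does not prove: for all $c$, there is a bound on the lengths of sequences $\Gamma_0>\alpha_0>\alpha_1>\cdots$ in which $\alpha_i$ is given by a term of size at most $c(i+1)$, built from $0$, $+$ and the binary Veblen function $\varphi$.
\end{enumerate}
\end{theorem}

It is convenient to allow faster growth. Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. For $c\ge1$, a sequence of trees is \defn{$c$-controlled} if $|T_i|\le\tow(c(i+1))$ for all $i$.

\begin{definition}[Finite form]
$\Gap_k$ states that, for every $c$, the $c$-controlled bad sequences of $k$-labelled trees have bounded length. We write $L(k,c)$ for the greatest such length.
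\end{definition}

$\Gap_k$ follows from (i) by K\H{o}nig's lemma, and $\forall k\,\Gap_k$ plainly implies the statement in (ii). The function $L$ is monotone, and
\begin{equation}\label{eq:absorb}
L(k+1,c)\;\ge\;\tow\bigl(c\,(L(k,c)+1)\bigr).
\end{equation}
Indeed, a longest sequence for $k$ labels can be continued by shorter and shorter paths labelled $k+1$, starting with one whose size is the right-hand side of~\eqref{eq:absorb}.

\subsection{Why is a lower bound difficult?}

A formula can force a tree to be present in a model. It cannot prevent the model from containing further worlds, or from identifying nodes of the tree. So the machines that we can describe have only positive tests, and their counters are unreliable. This causes three difficulties.
\begin{enumerate}
\item A longest bad sequence is not known in advance. We replace it by one whose members can be computed in order (Section~\ref{sec:patterns}).
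\item To follow this sequence, a machine must ensure that a tree does \emph{not} occur in its memory. We store trees in such a way that the failure of a relation between two nodes has a positive certificate (Section~\ref{sec:find}).
\item The computation that checks these certificates can go wrong. We repeat it with a growing budget, so that a large final budget guarantees one correct execution. Incorrect executions can only delete data, and this turns out to be harmless (Sections~\ref{sec:trials} and~\ref{sec:full}).
\end{enumerate}

\section{Search with Forbidden Diagrams}\label{sec:alg}

In this section and the next, we fix an $n$-problem $(\Gamma,F)$ of length $m\ge n$, and let $\Sigma$ be its set of subformulas.

\subsection{Layers and diagrams}

A \defn{type} is a set $\sigma$ with $\Gamma\subseteq\sigma\subseteq\Sigma$ that respects the Boolean connectives and contains $A$ whenever it contains $\Box_iA$. For types $\sigma$ and $\tau$, we write
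\begin{itemize}[noitemsep]
\item $\sigma R_i\tau$ if every $\Box_jA\in\sigma$ with $j\le i$ belongs to $\tau$;
\item $\sigma S\tau$ if $A\in\tau$ for every $[S]A\in\sigma$.
\end{itemize}

\begin{definition}[Layer]
A \defn{layer} is a set with preorders $R_1\supseteq\dots\supseteq R_n$ and a type $\tp(x)$ for each point $x$, such that
\begin{enumerate}[(i),noitemsep]
\item $xR_iy$ implies $\tp(x)R_i\tp(y)$;
\item if $\Box_iA\in\Sigma\setminus\tp(x)$, then $A\notin\tp(y)$ for some $y$ with $xR_iy$.
\end{enumerate}
A \defn{homomorphism} of layers is a map that preserves types and all $R_i$.
\end{definition}

We do not require layers to be connected. So every model of the problem becomes a layer when we forget $S$.

\begin{definition}[Diagram]
A \defn{diagram} is a priority tree with a type at each node. It \defn{occurs} in a layer, at a point $x$, if some map into the layer preserves edges and types and sends the root to $x$. A layer \defn{avoids} a set $B$ of diagrams if no member of $B$ occurs in it.
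\end{definition}

The following construction combines type elimination~\cite{Pratt} with the finite duals of trees~\cite{NT}. A \emph{subtree} always consists of a node and all its descendants.

\begin{construction}[The layer $H_B$]
Let $B$ be a finite set of diagrams. Consider pairs $(\sigma,U)$, where $\sigma$ is a type and $U$ is a set of pairs $(i,s)$ of a priority and a subtree of a member of $B$. We say that $(\sigma,U)$ \defn{matches} such a subtree $s$ if $\sigma$ is the type of the root of $s$, and $(i,s')\in U$ whenever $s'$ is attached to this root by an edge of priority $i$.

Start with the pairs $(\sigma,U)$ that match no member of $B$, and that satisfy $(i,s)\in U$ for all $i$ whenever they match $s$. The type of $(\sigma,U)$ is $\sigma$. Put $(\sigma,U)R_i(\tau,V)$ if $\sigma R_i\tau$ and every $(j,s)\in V$ with $j\le i$ belongs to $U$. These relations are nested preorders. Repeatedly delete pairs that violate condition (ii) of a layer. The remaining pairs form the layer $H_B$.
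\end{construction}

\begin{lemma}\label{lem:HB}
$H_B$ avoids $B$, and every layer that avoids $B$ has a homomorphism to $H_B$.
\end{lemma}

\begin{proof}
By induction on a subtree $s$, if $s$ occurs at $h\in H_B$, then $h$ matches $s$. Indeed, if $s'$ is attached to the root of $s$ with priority $i$, then some $R_i$-successor of $h$ matches $s'$. This successor contains $(i,s')$, hence so does $h$. This proves the first claim.

For the second, send $x$ to $(\tp(x),U_x)$, where $(i,s)\in U_x$ iff $s$ occurs at an $R_i$-successor of $x$. This pair matches $s$ iff $s$ occurs at $x$, so it is one of the initial pairs. The map preserves each $R_i$. Its image satisfies condition (ii), so no pair in the image is ever deleted.
\end{proof}

\subsection{The algorithm}

\begin{definition}[Refuted diagram]
A \defn{lift} of a diagram is obtained by replacing the type $\sigma$ at each node by some $\tau$ with $\sigma S\tau$. A diagram $t$ is \defn{refuted} by a layer $H$ if there are a node $x$ of $t$ and a formula $[S]A\in\Sigma\setminus\tp(x)$ such that no lift of $t$ that omits $A$ at $x$ occurs in $H$.
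\end{definition}

\begin{lemma}\label{lem:small}
Given a finite layer $H$, we can decide in time elementary in $m+|H|$ whether some diagram both occurs in $H$ and is refuted by $H$, and find one if so.
\end{lemma}

\begin{proof}
Fix $[S]A\in\Sigma$. Consider diagrams $s$ with at most one marked node, whose type must omit $[S]A$. Let $O(s)$ be the set of points of $H$ at which $s$ occurs. The \emph{profile} of $s$ consists of $O(s)$, the set of all $O(s^*)$ for lifts $s^*$ that omit $A$ at the marked node (if any), and a bit recording whether there is a marked node. The number $P$ of possible profiles is doubly exponential in $|H|$. The profile of a marked diagram tells us whether it is of the required kind.

Every diagram is built from single nodes by repeatedly attaching a diagram $s'$ to the root of a diagram $s$ with some priority $i$. The result occurs exactly at the points of $O(s)$ with an $R_i$-successor in $O(s')$. Its lifts are obtained by lifting $s$ and $s'$ independently. Hence its profile can be computed from those of $s$ and $s'$. After $P$ rounds of this operation, we have found every profile that arises, each with a diagram of size at most $2^P$.
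\end{proof}

\begin{algorithm}[Search]\label{alg:search}\leavevmode
\begin{enumerate}[(1),noitemsep]
\item Let $B=\emptyset$.
\item Compute $H_B$. If some diagram occurs in $H_B$ and is refuted by $H_B$, add the one given by Lemma~\ref{lem:small} to $B$, and repeat this step.
\item Answer \emph{yes} if $F$ belongs to the type of some point of $H_B$, and \emph{no} otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Soundness]\label{lem:sound}
If the algorithm answers no, then the problem has no model.
\end{lemma}

\begin{proof}
We show that every model of the problem avoids $B$ throughout the run. Assume that it avoids $B$, and that the next diagram $t$ occurs in it by a map $f$. Let $x$ and $[S]A$ witness that $t$ is refuted. Then $A$ fails at some $S$-successor of $f(x)$. By Lemma~\ref{lem:lift}, a lift of $t$ that omits $A$ at $x$ occurs in the model. By Lemma~\ref{lem:HB} it also occurs in $H_B$, a contradiction.

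So every model has a homomorphism to the final $H_B$, and if a model exists the answer is yes.
\end{proof}

\subsection{Termination}

\begin{lemma}\label{lem:term}
Algorithm~\ref{alg:search} terminates in time $L(m',m')$, where $m'=2^{O(m)}$.
\end{lemma}

\begin{proof}
Let $t_0,t_1,\dots$ be the diagrams added to $B$. For $i<j$, the diagram $t_j$ occurs in a layer in which $t_i$ does not occur.

Label each node of a diagram by the pair of the priority of its incoming edge ($1$ for the root) and its type. Order these pairs lexicographically, using any linear order on types. Diagrams thereby become $k$-labelled trees with $k=n2^m$. A gap embedding preserves types and sends an edge of priority $p$ to a path whose edges have priority at least $p$. So a gap embedding of $t_i$ into $t_j$ would turn every occurrence of $t_j$ into one of $t_i$. Hence the sequence is bad.

Each execution of Step~(2) takes time elementary in $m$ and the total size of $B$. Therefore, for some $c=m+O(1)$, execution number $i=0,1,\dots$ takes time at most $\tow(c(i+1))$. In particular the sequence is $c$-controlled, and its length is at most $L(k,c)$. By~\eqref{eq:absorb}, the total time is at most $L(k+1,c)^2\le L(k+2,c)$.
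\end{proof}

\section{Finite Models}\label{sec:models}

Assume that the algorithm answers yes, and let $H$ be the final layer $H_B$. No diagram that occurs in $H$ is refuted by $H$. This is not quite enough to define $S$ on $H$: condition ($\mathsf{bc}$) asks us to lift several predecessors of a point together, and these need not fit into one tree. We therefore first replace $H$ by a layer in which they do.

\subsection{Closing loops}

\begin{construction}[The layer $W$]
A \defn{path} is a sequence $h_0\,i_1\,h_1\cdots i_q\,h_q$, where $q\ge0$ and $h_{a-1}R_{i_a}h_a$ in $H$ for $1\le a\le q$. It \defn{loops at} $a$, where $1\le a<q$, if $(i_a,h_a)=(i_q,h_q)$ and $i_b\ge i_a$ for $a\le b\le q$. Let $W$ be the set of paths none of whose prefixes loops, including the path itself. It is a forest under the prefix order.

For each $w\in W$ and each path $w'=w\,i\,h$, draw an edge of priority $i$ from $w$. If $w'\in W$, it is a \defn{tree edge} to $w'$. Otherwise $w'$ loops at some $a$, and it is a \defn{back edge} to the prefix ending at position $a$. Put $xR_iy$ if $y$ can be reached from $x$ by zero or more edges of priority at least $i$. The type of a path is that of its last point.
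\end{construction}

The set $W$ is finite. Otherwise K\H{o}nig's lemma gives an infinite path with no looping prefix. Let $i$ be the least priority that occurs infinitely often on it. After the last smaller priority, some pair $(i,h)$ occurs twice, which gives a loop.

Sending a path to its last point is a homomorphism from $W$ onto $H$. Every $R_i$-step from that point is matched by an edge of $W$. So $W$ is a layer, and the same diagrams occur in $W$ and in $H$.

We record two more properties. All edges into a point $u$ have the same priority, which we denote by $\pi(u)$. And if there is a back edge from $v$ to $u$, then $uR_{\pi(u)}v$.

\begin{lemma}[Linear past]\label{lem:past}
If $xR_iz$ and $yR_jz$ in $W$, then $xR_iyR_iz$ or $yR_jxR_jz$.
\end{lemma}

\begin{proof}
We use induction on the depth of $z$ in the forest. Let $l=\max(i,j)$, and let $C=\{u\mid uR_lzR_lu\}$ be the $R_l$-cluster of $z$. If $y\in C$, the first alternative holds. If $x\in C$, the second holds.

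Assume $x,y\notin C$. Then $\pi(z)\ge l$, and also $\pi(u)\ge l$ for every other $u\in C$. Hence every back edge into $C$ starts in $C$. Let $r$ be a point of $C$ of least depth. Every $u\in C$ is reached from $r$ by a walk inside $C$. This walk cannot leave the subtree of $r$, because it would have to visit a proper ancestor of $r$. If $u\ne r$, the walk first enters the subtree of $u$ by the tree edge into $u$, so the parent of $u$ is in $C$.

Thus the only edge that enters $C$ from outside is the tree edge into $r$. Let $p$ be its source. The walks from $x$ and from $y$ to $z$ both use this edge, so $xR_ipR_iz$ and $yR_jpR_jz$. The claim follows from the induction hypothesis for $p$.
\end{proof}

\subsection{Defining the relation \texorpdfstring{$S$}{S}}

A \defn{zigzag} is a finite unrooted tree in which every edge has a direction and a priority. Edge-preserving maps are defined as before.

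\begin{lemma}\label{lem:zigzag}
Let $f$ be an edge-preserving map from a zigzag $Z$ to $W$. Then $f=f'\circ e$ for some priority tree $t$, some edge-preserving map $f'\colon t\to W$, and some map $e\colon Z\to t$ such that $e(u)\preceq_ie(v)$ for every edge of priority $i$ from $u$ to $v$.
\end{lemma}

\begin{proof}
We add the nodes of $Z$ one at a time, each joined by one edge to the earlier ones. If this edge points to the new node, we add a leaf to $t$.

Otherwise we have a node $v$ of $t$ and a point $y$ with $yR_jf'(v)$, and we need a node $v'\preceq_jv$ with value $y$. We obtain it by induction on the depth of $v$. If $v$ is the root, add a new root with an edge of priority $j$ to $v$. If not, let $u$ be the parent of $v$, let $i$ be the priority of the edge between them, and apply Lemma~\ref{lem:past}.
\begin{itemize}[noitemsep]
\item If $f'(u)R_iyR_if'(v)$, subdivide the edge by $v'$, using the priorities $i$ and $\max(i,j)$, in this order.
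\item If $yR_jf'(u)R_jf'(v)$, raise the priority of the edge to $\max(i,j)$ and continue with $u$.
\end{itemize}
These changes keep $f'$ edge-preserving, and all relations $\preceq_l$ that held between old nodes still hold.
\end{proof}

\begin{construction}[The relation $S$]\label{con:S}
Consider triples $(Z,f,u)$ of a zigzag, an edge-preserving map $f\colon Z\to W$ and a node $u$ of $Z$. Such a triple \defn{lifts to} $y\in W$ if there is an edge-preserving map $g\colon Z\to W$ with $g(u)=y$ and $\tp(f(v))\,S\,\tp(g(v))$ for all $v$. Put $xSy$ if every triple with $f(u)=x$ lifts to $y$.
\end{construction}

\begin{lemma}[Completeness]\label{lem:complete}
With this relation and the valuation given by the types, $W$ is a finite model of the problem.
\end{lemma}

\begin{proof}
Fix $x$. For each $y$ such that $xSy$ fails, choose a triple that witnesses the failure, and glue these triples at their distinguished nodes. (If there is no such $y$, take a single node.) We obtain one triple $(Z_x,f_x,u_x)$ with $f_x(u_x)=x$ that lifts to $y$ iff $xSy$.

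For ($\mathsf{fc}$), let $xR_iy$ and $xSz$. Add to $Z_y$ a node $u$ with value $x$ and an edge of priority $i$ from $u$ to $u_y$. The resulting triple, with distinguished node $u$, lifts to $z$ by some $g$. Then $zR_ig(u_y)$ and $ySg(u_y)$.

For ($\mathsf{bc}$), let $xR_iy$ and $ySz$. Add to $Z_x$ a node $u$ with value $y$ and an edge of priority $i$ from $u_x$ to $u$. A lift $g$ to $z$ gives $xSg(u_x)$ and $g(u_x)R_iz$.

It remains to show by induction that $A\in\Sigma$ is true at $x$ iff $A\in\tp(x)$. The cases of the connectives and of $\Box_i$ hold in every layer. If $[S]A\in\tp(x)$ and $xSy$, the one-node zigzag shows that $A\in\tp(y)$.

Finally, let $[S]A\in\Sigma\setminus\tp(x)$. Write $f_x=f'\circ e$ as in Lemma~\ref{lem:zigzag}. With the types given by $f'$, the tree $t$ is a diagram that occurs in $W$, hence in $H$. It is not refuted. So a lift of $t$ that omits $A$ at $e(u_x)$ occurs in $H$, and hence in $W$, say by $g'$. Then $g'\circ e$ lifts $(Z_x,f_x,u_x)$ to a point $y$ with $A\notin\tp(y)$, and so $xSy$.
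\end{proof}

Lemmas~\ref{lem:sound}, \ref{lem:term} and~\ref{lem:complete} prove Theorem~\ref{thm:A} and the upper bound in Theorem~\ref{thm:C}.

\begin{remark}
The proof also works if $S$ is required to be a preorder. We then ask that a type containing $[S]A$ contains $A$, and let $\sigma S\tau$ mean that every $[S]A\in\sigma$ belongs to $\tau$. This is a preorder on types, so Construction~\ref{con:S} yields a preorder on $W$. For $n=1$, the G\"odel translation gives back the theorem of~\cite{GKMS} for $\IS$.
\end{remark}

\section{Tree Machines}\label{sec:machines}

\subsection{Formulas from machines}

\begin{definition}[Tree machine]
A \defn{tree machine} has finitely many states, including an initial state $q_0$ and an accepting state $q_{\mathrm{acc}}$, finitely many \defn{marks}, and finitely many transitions between states. A \defn{configuration} consists of a state, a priority tree, and a set of nodes for each mark. Every transition carries one of the following instructions, which overwrites the mark $P$ and leaves the other marks unchanged:
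\begin{itemize}[noitemsep]
\item $P:=\emptyset$, or $P:=Q\cup Q'$, or $P:=Q\cap Q'$;
\item $P:={\uparrow_i}Q$, the set of all $y$ with $x\preceq_iy$ for some $x\in Q$;
\item $\mathsf{pick}(P,Q)$: choose $x\in Q$ and set $P:=\{x\}$;
\item $\mathsf{grow}_i(P,Q)$: choose $x\in Q$, give it a new child $y$ by an edge of priority $i$, and set $P:=\{y\}$.
\end{itemize}
The last two cannot be executed if $Q$ is empty. The initial configuration has state $q_0$ and a single node, which carries only the mark $\mathit{Root}$. The machine \defn{accepts} if it can reach $q_{\mathrm{acc}}$.
\end{definition}

A mark with one element serves as a variable for nodes. Using $\mathsf{pick}$, $\cap$ and $\uparrow_i$, a machine can \defn{check} any fixed condition built from statements $x\in Q$ and $x\preceq_iy$ by $\wedge$, $\vee$ and $\exists$. By this we mean that the machine can continue iff the condition holds.

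\begin{construction}[The problem of a machine]
Given a machine $M$, take an atom for each state, mark and transition. Let $F_M=q_0\wedge\mathit{Root}$. The set $\Gamma_M$ contains $\neg q_{\mathrm{acc}}$. For each transition $\tau$ from $q$ to $q'$ that overwrites $P$, it also contains
\[
\tau\to\Box_1\tau,\qquad \Diamond_1\tau\to\tau,\qquad \tau\to q',\qquad
Q\to[S](\tau\to Q)\quad\text{for all marks }Q\ne P,
\]
and the following formulas, where $E$ abbreviates $[S](\tau\to P)$:
\[
\begin{array}{l@{\qquad}l}
P:=\emptyset & q\to\dS\tau\\
P:=Q\cup Q' & q\to\dS\tau,\quad Q\vee Q'\to E\\
P:=Q\cap Q' & q\to\dS\tau,\quad Q\wedge Q'\to E\\
P:={\uparrow_i}Q & q\to\dS\tau,\quad Q\to\Box_iE\\
\mathsf{pick}(P,Q) & q\wedge Q\to\dS(\tau\wedge P)\\
\mathsf{grow}_i(P,Q) & q\wedge Q\to\dS(\tau\wedge\Diamond_iP).
\end{array}
\]
\end{construction}

A configuration is \defn{realised} in a model if there is an edge-preserving map $f$ from its tree such that each $f(x)$ satisfies the current state and all the marks of $x$.

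\begin{lemma}\label{lem:machine}\leavevmode
\begin{enumerate}[(a),noitemsep]
\item In a model of $(\Gamma_M,F_M)$, the initial configuration is realised, and no realised configuration can reach $q_{\mathrm{acc}}$.
\item If $M$ does not accept, then $(\Gamma_M,F_M)$ has a model.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from $F_M$. For the second, it suffices to show that every successor of a realised configuration is realised. Let $f$ realise the configuration, and let $\tau$ be the transition. Let $x$ be the chosen node, or the root if the instruction involves no choice.

The table gives an $S$-successor $w$ of $f(x)$ that satisfies $\tau$. For $\mathsf{pick}$ it also satisfies $P$, and for $\mathsf{grow}_i$ it satisfies $\Diamond_iP$. Take $g$ from Lemma~\ref{lem:lift}. For $\mathsf{grow}_i$, extend $g$ to the new node by a witness of $\Diamond_iP$. The first two formulas for $\tau$ spread $\tau$ over the image of $g$, so $q'$ holds there. The remaining formulas give the required marks.

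(b) The worlds are the pairs $(\rho,x)$, where $\rho$ is a finite run from the initial configuration and $x$ is a node of its last tree. Put $(\rho,x)R_i(\rho,y)$ if $x\preceq_iy$. Put $(\rho,x)S(\rho',x)$ if $\rho'$ extends $\rho$ by one step. Since trees change only by gaining leaves, ($\mathsf{fc}$) and ($\mathsf{bc}$) hold. The atoms true at $(\rho,x)$ are the last state of $\rho$, its last transition if there is one, and the marks of $x$. Each formula of $\Gamma_M$ then expresses a part of the definition of a step, or the fact that $M$ does not accept.
\end{proof}

\subsection{Counters and trials}\label{sec:trials}

A \defn{counter} is a pair of disjoint marks $Z,Z'$. Its value is the largest $v$ for which there is a chain
\begin{equation}\label{eq:chain}
x_1\preceq_1y_1\preceq_1\dots\preceq_1x_v\preceq_1y_v,
\qquad x_j\in Z,\quad y_j\in Z'.
\end{equation}
There are three operations.
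\begin{itemize}[noitemsep]
\item \emph{Reset} empties both marks.
\item \emph{Increment} chooses any node, grows a child and a grandchild with priority $1$, and adds them to $Z$ and $Z'$, respectively. The value rises by at most one.
\item \emph{Decrement} chooses $x\in Z$ and $y\in Z'$ with $x\preceq_1y$, and intersects both marks with ${\uparrow_1}\{y\}$. It is possible only if the value is positive, and the value falls by at least one.
\end{itemize}
With suitable choices, an increment or decrement changes the value by exactly one.

We say that a function is \defn{weakly computed} if every run returns at most its value and some run returns its value. The evident loops weakly compute a transfer from one counter to another, the minimum of two counters, and $\lfloor v/2\rfloor$. We obtain $\lfloor\log_2v\rfloor$ by counting halvings and finishing with one decrement of the halved counter.

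A \defn{counter program} is a finite nondeterministic program with exact counters, initially zero. It may increment a counter, decrement a positive counter, or check that a counter is zero. It may also execute tree machine instructions on marks that are not used for counters. Its \defn{load} is the sum of its counters.

\begin{construction}[Simulation on a budget]
A tree machine simulates a counter program using one more counter $b$. An increment of $z$ becomes a decrement of $b$ followed by an increment of $z$. A decrement of $z$ is followed by an increment of $b$. A zero check becomes a reset. When the simulation ends, the program's counters are transferred back to $b$ and reset.

The \defn{total} is the sum of $b$ and the load, measured between simulated steps. It never grows. We call a simulation \defn{faithful} if the total stays constant. In a faithful simulation all increments and decrements are exact and only zero counters are reset, so it follows a genuine run of the program.

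A \defn{trial} is a simulation from the start of the program that is broken off just before an increment. At this moment $b$ is reset, and then the simulation ends as above. So a faithful trial with total $v$ follows a genuine run up to a point where the load is about to exceed $v$. The \defn{trial loop} starts with total $0$ and repeats the following any number of times: perform a trial, then increment $b$.
\end{construction}

The next observation underlies Mayr's proof that boundedness of lossy counter machines is undecidable~\cite{Mayr}.

\begin{lemma}\label{lem:trial}
If the total in the trial loop ever exceeds $v$, then some trial was faithful with total $v$.
\end{lemma}

\begin{proof}
Consider the first increment that takes the total from $v$ to $v+1$. The preceding trial ended with total $v$ and began with total at most $v$. As the total does not grow during a trial, it was constant.
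\end{proof}

\section{Following a Bad Sequence}\label{sec:bad}

In this section we fix $r,a,c\ge1$ and work with $n=r+1$ priorities.

\subsection{Patterns}\label{sec:patterns}

\begin{definition}[Pattern]
A \defn{pattern} is a tree whose nodes have colours, and whose edges have a \defn{side} $d\in\{0,1\}$ and a priority $i\le r$. We call $(d,i)$ the \defn{kind} of the edge. A node may have several children on the same side.

We write $x\to_{d,i}y$ if $y$ is a proper descendant of $x$, the path from $x$ to $y$ starts with an edge of side $d$, and all its edges have priority at least $i$. Let $X$ be a set of nodes in a forest of patterns. A pattern $s$ \defn{occurs in} $X$, at a node $x$, if some colour-preserving map from $s$ to $X$ sends the root to $x$ and each edge of kind $(d,i)$ to a pair in $\to_{d,i}$. The map need not be injective. We write $s\sqsubseteq t$ if $s$ occurs in the set of all nodes of $t$.
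\end{definition}

The relation $\sqsubseteq$ is a quasi-order, since an edge that is stretched to a path keeps its first side and its lower bound on priorities. Call a sequence \defn{admissible} if it is a $c$-controlled bad sequence of patterns with colours $1,\dots,a$. We identify isomorphic patterns. Our aim is a satisfiable problem whose models are larger than the length of any admissible sequence. The first step is to combine all these sequences into one.

\begin{construction}[The patterns $t_i$]
For an admissible sequence $\alpha$, let $D_\alpha$ be the finite set of patterns $p$ such that $\alpha p$ is admissible. Take three new colours $\star$, $\mathsf{all}$ and $\mathsf{set}$. The pattern $t_0$ is a single node of colour $\star$. The pattern $t_{i+1}$ has a root of colour $\mathsf{all}$. For each admissible $\alpha$ of length $i$, the root has a child of colour $\mathsf{set}$, to which all members of $D_\alpha$ are attached. The new edges have kind $(0,1)$.
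\end{construction}

The pattern $t_{i+1}$ can be computed in time elementary in $r+a+\tow(c(i+1))$.

\begin{lemma}\label{lem:canonical}
If there is an admissible sequence of length $\ell$, then $t_i\not\sqsubseteq t_j$ whenever $i\le\ell+1$ and $i<j$.
\end{lemma}

\begin{proof}
The colour $\star$ appears only in $t_0$. So assume $t_{i+1}\sqsubseteq t_{j+1}$ with $i\le\ell$ and $i<j$. Among the admissible sequences of length $i$, choose $\alpha$ with $|D_\alpha|$ as large as possible. Its $\mathsf{set}$-node is sent to that of some $\beta=p_0\cdots p_{j-1}$. Hence every $p\in D_\alpha$ satisfies $p\sqsubseteq p'$ for some $p'\in D_\beta$. By transitivity, no $p_h$ satisfies $p_h\sqsubseteq p$.

Let $\beta'=p_0\cdots p_{i-1}$. It follows that $D_\alpha\subseteq D_{\beta'}\setminus\{p_i\}$. But $p_i\in D_{\beta'}$, which contradicts the choice of $\alpha$.
\end{proof}

\subsection{Finding and removing patterns}\label{sec:find}

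\begin{construction}[The store]
Our machines keep a forest of patterns, the \defn{store}, inside their tree. A \defn{store node} is created together with two children, its \defn{ports} $0$ and $1$, attached with priority $n$. A child of kind $(d,i)$ is attached to port $d$ with priority $i$. Roots of the store are attached to $\mathit{Root}$ with priority $1$. Permanent marks identify the store nodes, their colours, the priorities of their incoming edges, and the ports of each side.

Two further marks $X$ and $Y$ hold sets of store nodes. The routine $\Guess$ empties $Y$ and creates any number of store nodes, adding some of them to $Y$.
\end{construction}

Creating nodes does not change the relations between existing ones. So the patterns that occur in a fixed set never change, and shrinking the set can only remove occurrences.

For store nodes $x$ and $y$, the machine can check $x\to_{d,i}y$. Indeed, this holds iff $x\preceq_np\preceq_iy$ for some port $p$ of side $d$, because the only ports $p$ with $x\preceq_np$ are those of $x$.

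It can also check each of the following conditions, in which $z$ ranges over store nodes:
\begin{enumerate}[(1),noitemsep]
\item $y\preceq_1x$;
\item $z\to_{d',1}x$ and $z\to_{1-d',1}y$, for some $z$ and $d'$;
\item $x\to_{1-d,1}y$;
\item $x\to_{d,1}z\preceq_1y$, for some $z$ whose incoming edge has priority less than $i$.
\end{enumerate}
Each of them implies that $x\to_{d,i}y$ fails, and we call them \defn{certificates} of this failure. Conversely, let $x$ and $y$ lie in the same tree of the store, and let this tree have at most one child on each side of each node. Then every failure has a certificate. We use (1) if $y$ is $x$ or an ancestor of $x$, (2) if the two nodes are incomparable, and (3) or (4) if $y$ is a proper descendant of $x$.

Every pattern $t$ can be stored in such a tree. If $x$ has children $y_1,\dots,y_q$ on side $d$, insert auxiliary nodes $z_1,\dots,z_q$. Attach $z_1$ to $x$ with kind $(d,r)$, attach $z_{j+1}$ to $z_j$ with kind $(1,r)$, and attach $y_j$ to $z_j$ on side $0$ with its original priority. The relations $\to_{d,i}$ between the original nodes are unchanged. We call the set of original nodes a \defn{copy} of $t$. A pattern $s$ occurs in it iff $s\sqsubseteq t$, and $\Guess$ can make $Y$ a copy of any pattern.

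We next describe two counter programs that work with a pattern $t$ coded in their counters. They need one mark for each subtree of $t$, but a machine has only a fixed number of marks. We simulate the missing ones by names.

\begin{construction}[Names]
Let $s_1,\dots,s_q$ be the subtrees of $t$. The \defn{name} of $s_j$ is the word $(\mathtt a\#)^j(\mathtt b\#)^{q-j}$, whose three letters are marks. To \defn{attach} a name to a store node $x$, grow a new path from $x$ with edges of priority $n$, and mark its nodes with the letters of the name. To check that $x$ \defn{carries} a name, follow a chain $x\preceq_nx_1\preceq_n\dots\preceq_nx_{2q}$ of nodes marked with its letters.
\end{construction}

Suppose that the three marks have been emptied, and that since then only names of length $2q$ have been attached. Then this check succeeds exactly for the names attached to $x$ since then. Indeed, consecutive letters differ, so $x_1,\dots,x_{2q}$ are distinct. They lie on one path attached to $x$, and therefore they are all the nodes of this path.

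\begin{algorithm}[$\Find(t)$]
Empty the three letter marks. Repeat the following any number of times.
\begin{enumerate}[(1),noitemsep]
\item Choose a subtree $s$ of $t$, and a node $x\in X$ with the colour of the root of $s$.
\item For each subtree $s'$ attached to this root, say with kind $(d,i)$, check that some $y$ with $x\to_{d,i}y$ carries the name of $s'$.
\item Attach the name of $s$ to $x$.
\end{enumerate}
Finally, check that some store node carries the name of $t$.
\end{algorithm}

To \defn{sweep} with a check means the following. Empty a mark $Y'$. Any number of times, choose $y\in Y$, perform the check for $y$, and add $y$ to $Y'$. Then set $Y:=Y'$. Afterwards, \emph{every} node of $Y$ has passed the check.

\begin{algorithm}[$\Remove(t)$]
Empty the three letter marks. Repeat the following any number of times.
\begin{enumerate}[(1),noitemsep]
\item Choose a subtree $s$ of $t$ and a node $x\in Y$.
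\item Either check that $x$ has a colour other than that of the root of $s$, or choose a subtree $s'$ attached to this root, say with kind $(d,i)$, and sweep with the check: ``$y$ carries the name of $s'$, or the failure of $x\to_{d,i}y$ has a certificate''.
\item Attach the name of $s$ to $x$.
\end{enumerate}
Finally, sweep with the check ``$y$ carries the name of $t$''.
\end{algorithm}

Neither program counts its repetitions. So in every genuine run the load is elementary in the size of $t$, however large the store is.

\begin{lemma}\label{lem:find}\leavevmode
\begin{enumerate}[(a),noitemsep]
\item $\Find(t)$ has a completed genuine run iff $t$ occurs in $X$.
\item After a completed genuine run of $\Remove(t)$, the pattern $t$ does not occur in $Y$.
\item If $Y$ is a copy of a pattern and $t$ does not occur in $Y$, then some completed genuine run of $\Remove(t)$ leaves $Y$ unchanged.
\item Every simulation of these programs, even if unfaithful or broken off, leaves $X$ unchanged and can only shrink $Y$.
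\end{enumerate}
\end{lemma}

\begin{proof}
A subtree $s$ occurs in a set at one of its nodes $x$ iff $x$ has the right colour and each $s'$ attached to the root of $s$ with kind $(d,i)$ occurs in the set at some $y$ with $x\to_{d,i}y$.

By induction along the run, $\Find$ therefore attaches the name of $s$ to $x$ only if $s$ occurs in $X$ at $x$. It can attach all such names by treating smaller subtrees first. This proves (a).

Likewise, $\Remove$ attaches the name of $s$ to $x$ only if $s$ does not occur in $Y$ at $x$. This remains true when $Y$ shrinks, which proves (b).

For (c), treat smaller subtrees first, and attach the name of $s$ to every $x\in Y$ at which $s$ does not occur. If the colour of $x$ is right, then some $s'$ occurs at no $y$ with $x\to_{d,i}y$. All failures in a copy have certificates, so the sweep for this $s'$ can keep all of $Y$. So can the final sweep.

Part (d) holds because the only assignment to $X$ or $Y$ is $Y:=Y'$, where $Y'\subseteq Y$ whatever the counters contain.
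\end{proof}

\subsection{The full machine}\label{sec:full}

Let $e\ge1$. We define two counter programs $\Pi_0$ and $\Pi_1$. Each performs stages $i=0,1,2,\dots$ forever. Stage $i$ first raises an auxiliary counter to $\tow(ei+1)$ and empties it again. It then computes $t_i$ and $t_{i+1}$. After that,
\begin{itemize}[noitemsep]
\item $\Pi_0$ runs $\Remove(t_i)$;
\item $\Pi_1$ runs either $\Remove(t_i)$ or $\Find(t_{i+1})$.
\end{itemize}
In a genuine run, the load up to the end of stage $i$ is bounded by a fixed elementary function of $r+a+e+\tow(c(i+1))+\tow(ei+1)$. So we can fix $e=r+a+c+O(1)$ such that this load is at most $\tow(e(i+1))$ for all $i$.

\begin{algorithm}[$\Enforce(\Pi)$]
Run the trial loop for $\Pi$, and reset a counter $J$. Then repeat any number of times: weakly replace $b$ by $\lfloor\log_2b\rfloor$, $e$ times in succession, and increment $J$. Finally, decrement $b$ twice and return $J$.
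\end{algorithm}

We say that $Y$ is \defn{good up to} $J$ for $\Pi_0$ if no $t_i$ with $i<J$ occurs in $Y$. It is good up to $J$ for $\Pi_1$ if, for all $i<J$,
\begin{equation}\label{eq:good}
t_i\text{ occurs in }Y\quad\Longrightarrow\quad t_{i+1}\text{ occurs in }X .
\end{equation}

\begin{lemma}[Enforcement]\label{lem:enforce}
Let $\Pi$ be $\Pi_0$ or $\Pi_1$.
\begin{enumerate}[(a),noitemsep]
\item After any run of $\Enforce(\Pi)$ that returns $J$, the set $X$ is unchanged and $Y$ is good up to $J$.
\item If $Y$ is a copy of a pattern and is good up to $J$, then some run returns $J$ and leaves $Y$ unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The logarithms and the two decrements show that the trial loop ended with total at least $\tow(eJ+1)$. By Lemma~\ref{lem:trial}, some trial was faithful with total $\tow(eJ)$. This trial was broken off only when the load was about to exceed $\tow(eJ)$, so it completed all stages $i<J$. By Lemma~\ref{lem:find}(a,b), $Y$ was good up to $J$ at its end. By Lemma~\ref{lem:find}(d), $X$ never changes and the later trials only shrink $Y$, so $Y$ stays good.

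(b) Perform faithful trials with totals $0,1,\dots,\tow(eJ+1)-1$. Each is broken off at the latest while stage $J$ is raising its auxiliary counter. By Lemma~\ref{lem:find}(a,c), the earlier stages can be carried out without changing $Y$. Then compute the logarithms exactly.
\end{proof}

\begin{algorithm}[The machine $M_{r,a,c}$]\label{alg:M}
The machine has one further counter $\nu$.
\begin{enumerate}[(1),noitemsep]
\item Run $\Guess$ and $\Enforce(\Pi_0)$, with result $J$. Set $X:=Y$, and weakly set $\nu:=J$.
\item Perform any number of \defn{rounds}. A round runs $\Guess$ and $\Enforce(\Pi_1)$, with result $J$. It then sets $X:=Y$, decrements $\nu$, and weakly sets $\nu:=\min(\nu,J)$.
\item Accept if $\nu\ge1$ and $X$ contains a node of colour $\star$, that is, if $t_0$ occurs in $X$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Rounds]\label{lem:round}\leavevmode
\begin{enumerate}[(a),noitemsep]
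\item If $\nu>i$ and $t_i$ occurs in $X$ after a round, then $\nu>i+1$ and $t_{i+1}$ occurred in $X$ before the round.
\item Assume that $t_i\not\sqsubseteq t_j$ for all $i<j$. If $\nu>j+1$ and $X$ is a copy of $t_{j+1}$, then a round can end with $\nu>j$ and $X$ a copy of $t_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The new value of $\nu$ is smaller than the old one and at most $J$. So $i<J$, and~\eqref{eq:good} holds by Lemma~\ref{lem:enforce}(a).

(b) Guess a copy of $t_j$. It is good up to $j+1$ for $\Pi_1$, so Lemma~\ref{lem:enforce}(b) applies with $J=j+1$.
\end{proof}

\begin{theorem}[Large models]\label{thm:large}
From $r,a,c$ in unary, we can compute in polynomial time an $(r+1)$-problem with the following properties. It has a model. If it has a model with $N$ worlds, then there is no $c$-controlled bad sequence of length $N$ of patterns with $a$ colours and priorities at most $r$.
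\end{theorem}

\begin{proof}
We take the problem of $M=M_{r,a,c}$. The machine consists of fixed programs, instructions that load $r,a,c,e$ into counters, $e$ logarithm routines, and case distinctions on colours and kinds. So it can be built in polynomial time.

After Step~(1), no $t_i$ with $i<\nu$ occurs in $X$, by Lemma~\ref{lem:enforce}(a). Every round preserves this property, by Lemma~\ref{lem:round}(a). Hence $M$ does not accept, and the problem has a model by Lemma~\ref{lem:machine}(b).

Now take a model with $N$ worlds, and assume that there is an admissible sequence of length $N$. By Lemma~\ref{lem:canonical}, the sequence $t_0,\dots,t_{N+1}$ is bad. So a copy of $t_{N+1}$ is good up to $N+1$ for $\Pi_0$. Hence Step~(1) can end with $X$ a copy of $t_{N+1}$ and $\nu=N+1$. As in the proof of Lemma~\ref{lem:machine}(a), this configuration is realised in the model by some map $f$.

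In the chain~\eqref{eq:chain} for $\nu$, there are $i<j$ with $f(x_i)=f(x_j)$. Therefore
\[
f(x_i)\,R_1\,f(y_i)\,R_1\,f(x_i).
\]
Attach to $x_i$ a long path whose nodes alternately carry the two marks of $\nu$, and send them alternately to $f(y_i)$ and $f(x_i)$. We obtain a realised configuration with the same state and the same store, in which $\nu>N+1$. From it, Lemma~\ref{lem:round}(b) for $j=N,\dots,0$ leads to acceptance. This contradicts Lemma~\ref{lem:machine}(a).
\end{proof}

\section{Unprovability}\label{sec:unprov}

It remains to translate Friedman's trees into patterns.

\begin{lemma}\label{lem:reflect}
For every $k$-labelled tree $T$, there is a pattern $p(T)$ with $k+1$ colours, priorities at most $k+1$ and size at most $2|T|$, such that $p(T)\sqsubseteq p(T')$ implies that there is a gap embedding of $T$ into $T'$.
\end{lemma}

\begin{proof}
Each node $x$ of $T$ becomes a node of colour $l(x)$. If its children are $y_1,\dots,y_q$, add nodes $z_1,\dots,z_q$ of colour $k+1$, called the cells of $x$. Join $x,z_1,\dots,z_q$ in a path with edges of kind $(1,k+1)$. Attach $y_j$ to $z_j$ with kind $(0,l(y_j))$.

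Let $f$ witness $p(T)\sqsubseteq p(T')$. It sends nodes of $T$ to nodes of $T'$ with the same label. Only edges into cells have priority $k+1$. So $f$ sends $z_1,\dots,z_q$ to cells of $f(x)$, and these are distinct because each is a proper descendant of the previous one. The path from $f(z_j)$ to $f(y_j)$ starts on side $0$, so it passes through the child of $f(x)$ that belongs to the cell $f(z_j)$.

Thus the subtrees at distinct children of $x$ are sent into the subtrees at distinct children of $f(x)$. Hence $f$ is injective on $T$ and preserves least common ancestors. Finally, the edge entering a node $u$ of $T'$ has priority $l(u)$. All edges from $f(z_j)$ to $f(y_j)$ have priority at least $l(y_j)$, which gives the gap condition.
\end{proof}

Consequently, $p$ turns a $c$-controlled bad sequence of $k$-labelled trees into a $(c+1)$-controlled bad sequence of patterns. Theorem~\ref{thm:large} therefore gives a satisfiable $(k+2)$-problem, of size polynomial in $k+c$, all of whose models have more than $L(k,c)$ worlds.

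\begin{proof}[Proof of Theorem~\ref{thm:B}]
We first observe that the preceding arguments can be carried out in $\ACA$, apart from the appeal to $\Gap_k$ in Lemma~\ref{lem:term}. They use K\H{o}nig's lemma, which $\ACA$ proves, and inductions on statements that are arithmetical, possibly in a given model and its truth values. The only infinite model that we construct is that of Lemma~\ref{lem:machine}(b). It is computable, and each world has a computable finite set of successors, so its truth values are computable as well.

Argue in $\ACA$. If $\forall k\,\Gap_k$ holds, then Algorithm~\ref{alg:search} always terminates, and Lemmas~\ref{lem:sound} and~\ref{lem:complete} give $\forall n\,\FMP_n$.

Conversely, assume $\FMP_{k+2}$ and fix $c$. Apply Theorem~\ref{thm:large} to the parameters $k+1$, $k+1$ and $c+1$. The resulting problem has a model, so it has a finite one, say with $N$ worlds. By Lemma~\ref{lem:reflect}, no $c$-controlled bad sequence of $k$-labelled trees has length $N$. Thus $\Gap_k$ holds. This proves the equivalence. Since $\PCA$ extends $\ACA$, unprovability follows from Theorem~\ref{thm:friedman}(ii).

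For the last claim, regard a term built from $0$, $+$ and $\varphi$ as a pattern with three colours. The two arguments of a symbol are attached with kinds $(0,1)$ and $(1,1)$. Both $+$ and $\varphi$ are weakly monotone in each argument, and their value is at least each argument. By induction on $s$, it follows that $s\sqsubseteq t$ implies that the value of $s$ is at most the value of $t$. So a descending sequence of ordinals gives a bad sequence of patterns.

By Theorem~\ref{thm:large} with $r=1$ and $a=3$, $\ACA$ therefore proves that $\FMP_2$ implies the statement in Theorem~\ref{thm:friedman}(iii). Since $\ATR$ extends $\ACA$, it does not prove $\FMP_2$.
\end{proof}

\section{The Complexity of the Decision Problem}\label{sec:complexity}

Large models alone do not make a logic hard to decide. To obtain hardness, we use the rounds of Algorithm~\ref{alg:M} to force so many repetitions of a simulation that one of them must be faithful.

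\begin{lemma}\label{lem:hard}
Let $C$ be a deterministic counter program without tree instructions, which accepts or rejects with load at most $L(k,c)$ throughout. From $C$, and from $k$ and $c$ in unary, we can compute in polynomial time a $(k+2)$-problem that has no model iff $C$ accepts.
\end{lemma}

\begin{proof}
Use Section~\ref{sec:bad} with the parameters $k+1$, $k+1$ and $c+1$. Let $\ell$ be the greatest length of an admissible sequence. It is finite by Theorems~\ref{thm:A} and~\ref{thm:large}, and $\ell\ge L(k,c)$ by Lemma~\ref{lem:reflect}. The pattern $t_{\ell+2}$ is a single node of colour $\mathsf{all}$, and $t_0,\dots,t_{\ell+2}$ is bad by Lemma~\ref{lem:canonical}. Let $v\le\ell$ be the greatest load in the run of $C$.

We build a machine that has separate counters and a separate budget for $C$.
\begin{enumerate}[(1),noitemsep]
\item Run the trial loop for $C$.
\item Let $X$ be a single store node of colour $\mathsf{all}$. Increment $\nu$ any number of times.
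\item Repeat any number of times: perform a round of Algorithm~\ref{alg:M}, and then simulate $C$ on its budget from the start until it accepts.
\item Accept if $\nu\ge1$ and $t_0$ occurs in $X$.
\end{enumerate}

If $C$ accepts, the machine can reach total $v$ in Step~(1) and $\nu=\ell+3$ in Step~(2). By Lemma~\ref{lem:round}(b), it can then accept after $\ell+2$ rounds, with all simulations faithful.

Conversely, assume that it accepts after $q$ rounds. Applying Lemma~\ref{lem:round}(a) backwards, we find that $t_q$ occurs in the initial $X$. So $t_q\sqsubseteq t_{\ell+2}$, which forces $q\ge\ell+2>v$. No trial for $C$ can be faithful with total $v$, as the load of $C$ never exceeds $v$. By Lemma~\ref{lem:trial}, the total after Step~(1) is therefore at most $v$. Each unfaithful simulation in Step~(3) lowers it. Hence one of the $q$ simulations is faithful, and $C$ accepts.

The required problem is that of this machine, by Lemma~\ref{lem:machine}.
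\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Membership follows from Lemmas~\ref{lem:sound}, \ref{lem:term} and~\ref{lem:complete}. For hardness, take a Turing machine that decides a problem in time $L(k,k)$, where $k=f(m)$. We may assume that $k$ exceeds $m$ by any fixed constant. The standard simulation turns the machine and its input into a deterministic counter program with load $2^{O(m+L(k,k))}$. By~\eqref{eq:absorb}, this is at most $L(k+1,k)$. Lemma~\ref{lem:hard} now gives a reduction whose running time is polynomial in $f(m)$.
\end{proof}

\section{Conclusions}

The method of lifting layers and closing loops extends from $\IS$ to global consequence in the logics $\ES_n$. For this family, a tree theorem is indispensable: the finite model property for all $n$ implies the finite form of Friedman's theorem that we used to prove it, and the length function of that theorem determines the complexity of the decision problem.

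Our results do not identify the strength of the individual statements $\FMP_n$. The proof that $\FMP_{k+2}$ implies $\Gap_k$ spends two priorities on coding, while the converse spends additional labels on types. It would be interesting to match the two hierarchies level by level. Our lower bound also leaves aside the case $n=1$, where there is no priority to spare for ports and names, and the case of transitive $S$, where our encoding of the instructions that overwrite marks fails.

\end{document}
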